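# Near-Optimal Riemannian Dueling Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In dueling optimization, an algorithm learns only which of two points has the smaller objective value. We study this model for geodesically $L$-smooth and convex objectives on a convex set of diameter $D$ in a $d$-dimensional manifold with curvature in $[-K,K]$. Write $A=LD^2/\epsilon$ and $\zeta=1+\sqrt K D$. Ren, Roy and Ma obtained an $\epsilon$-optimal point from $O(d\zeta A)$ comparisons. We give a deterministic method that uses $\tilde O(d\min\{A,\sqrt{\zeta A}\})$ comparisons. For $A\le d^2\zeta$ we prove a lower bound that matches up to logarithmic factors, even for randomized methods that see exact function values. We also obtain an accelerated linear rate under strong convexity, and we reduce the oracle complexity of projection-free optimization from $O(d/\epsilon^2)$ to $\tilde O(d/\epsilon)$.

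## 1. Introduction

People often find it easier to choose between two options than to score one. When the options are rotations, covariance matrices or points of a hyperbolic embedding, learning from such choices is an optimization problem on a manifold. Following Ren, Roy and Ma [24], we consider
$$\min_{x\in\mathcal X\subseteq\mathcal M}f(x),\tag{1}$$
where $\mathcal M$ is a complete Riemannian manifold of dimension $d$. The objective is accessible only through the oracle $\mathcal Q_f(x,y)$, which returns $1$ if $f(x)>f(y)$ and $-1$ otherwise.

Let $x^*$ solve (1), and let $f^*=f(x^*)$. Let $D$ bound the diameter of $\mathcal X$, let $K$ bound the absolute sectional curvature, and let $G\ge\|\operatorname{grad}f(x^*)\|$. For a smoothness constant $L$, an accuracy $\epsilon$ and, when there is one, a strong convexity constant $\alpha$, put
$$A=\frac{LD^2}{\epsilon},\qquad \zeta=1+\sqrt K D,\qquad \kappa=\frac L\alpha,\qquad \Lambda=\log\Big(2+A+\frac{GD}{\epsilon}\Big).$$
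The convex guarantee of [24, Theorem 3.7] is $O(d\zeta A)$ comparisons. We determine the correct joint dependence on $d$, $\zeta$ and $A$, up to logarithms, for $A\le d^2\zeta$.

### 1.1 Review of Euclidean Dueling and Riemannian Optimization

In Euclidean space, Saha, Koren and Mansour [26] obtained $O(dA)$ comparisons. Gradient directions were estimated from comparisons in [12, 27, 28]. Richtárik and Mahran [25] gave a deterministic accelerated method with $O(\sqrt A[d\log(2dA)+\log^2(2A)])$ comparisons, and Lobanov [14] gave a randomized one with $O(d\sqrt A)$. Both treat unconstrained Euclidean problems. Dorn et al. [8] proved that $\Omega(d\min\{d,\sqrt A\})$ exact function values are necessary.

On manifolds, acceleration has been studied with access to gradients [1, 13, 15, 16, 17]. In particular, Martínez-Rubio et al. [17] use $\tilde O(\zeta+\sqrt{\zeta A})$ inexact proximal steps on Hadamard manifolds. These methods need gradient norms, which comparisons cannot reveal. Curvature-dependent lower bounds are known for first-order oracles [5, 6, 10, 30]. To our knowledge, no previous lower bound for smooth problems with comparisons or function values multiplies the cost $d\sqrt A$ by a growing function of the curvature.

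### 1.2 Motivating Examples

**Preference search in hyperbolic embeddings.** The diameter of an embedded hierarchy grows with its depth. The parameter $\zeta$ is then large, so its exponent matters.

**Choosing a direction within a tolerance.** Here $\mathcal X$ is a spherical cap. Projection onto the cap is not nonexpansive, and the gradient need not vanish at the best feasible point. Our analysis allows both features.

### 1.3 Contributions

- We give a deterministic Riemannian Dueling Accelerated Method (RDAM), which improves the convex and strongly convex bounds of [24] (Theorems 3.3 and 3.4).
- We give a projection-free method, RDFW+, with $O(A)$ linear minimizations and $O(d\Lambda A)$ comparisons (Theorem 4.1).
- We prove a lower bound, on spaces of constant curvature, that matches the convex guarantee of RDAM up to two logarithmic factors (Theorem 5.4).

**Table 1.** Oracle complexities for geodesically $L$-smooth objectives. Remark 3.5 compares the hypotheses.

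| Setting | Ren, Roy and Ma [24] | This paper |
|---|---|---|
| convex | $O(d\zeta A)$ | $O(d\Lambda\min\{A,\sqrt{\zeta A}\})$ |
| strongly convex | $O(d\zeta\kappa\log\frac1\epsilon)$ | $O\big(d\log(2\zeta\kappa)[\zeta+\sqrt{\zeta\kappa}+\sqrt\kappa\log\frac1\epsilon]\big)$ |
| convex, projection-free | $O(d/\epsilon^2)$ | $O(d\Lambda A)$ |
| convex, lower bound for $A\le d^2\zeta$ | none | $\Omega\big(d\min\{A,\sqrt{\zeta A}\}/\log(2+A/\zeta)\big)$ |

## 2. Preliminaries

We write $\operatorname{Exp}$ and $\operatorname{Log}$ for the exponential and logarithmic maps, and $B(x,r)$ for a closed ball. Parallel transport from $x$ to $y$ along the minimizing geodesic is $\Gamma_x^y$. The letters $c,C$ denote positive universal constants that may change from line to line.

**Assumption 2.1.** The set $\mathcal X$ is compact and has diameter at most $D$. Any two of its points are joined by exactly one minimizing geodesic of $\mathcal M$, and this geodesic lies in $\mathcal X$.

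**Assumption 2.2.** The function $f:\mathcal M\to\mathbb R$ is geodesically $L$-smooth: its gradient, compared by parallel transport, is $L$-Lipschitz along geodesics. It is geodesically convex on $\mathcal X$, meaning that
$$f(y)\ge f(x)+\langle\operatorname{grad}f(x),\operatorname{Log}_xy\rangle+\tfrac\alpha2\operatorname{dist}^2(x,y)\qquad(x,y\in\mathcal X)$$
holds with $\alpha=0$. If it holds with $\alpha>0$, then $f$ is $\alpha$-strongly convex on $\mathcal X$.

**Assumption 2.3.** The sectional curvatures at points of $\mathcal X$ lie in $[-K,K]$.

**Definition 2.4.** A nonempty compact set $\mathcal Y\subseteq\mathcal X$ is *$\rho$-small* if it contains the minimizing geodesics between its points, its diameter is at most $\rho$, and $K\rho^2\le1$. For a continuous vector field $V$ on such a set, $\mathrm{VI}(\mathcal Y,V)$ denotes any $y\in\mathcal Y$ with
$$\langle V(y),\operatorname{Log}_yb\rangle\ge0\quad\text{for all }b\in\mathcal Y.$$

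Such a point exists by Lemma A.2. Our vector fields are given explicitly, so finding it requires no comparisons. We count oracle calls and do not bound the arithmetic cost of these subproblems.

## 3. Riemannian Dueling Accelerated Method

We first need accurate gradient directions. Bisection is the usual tool [12, 27, 28], and [28] obtains the count below with a randomized Euclidean routine. Arranging the bisections in a binary tree gives a deterministic one.

**Lemma 3.1.** Let $f$ be geodesically $L$-smooth. Given $x$, $\eta>0$ and $\bar G\ge\|\operatorname{grad}f(x)\|$, a deterministic routine $\mathrm{Dir}(x,\eta)$ makes $O(d\log(2+\bar G/\eta))$ comparisons and returns a unit vector $g$ with
$$\big\|\operatorname{grad}f(x)-\|\operatorname{grad}f(x)\|\,g\big\|\le\eta.$$

The next routine accelerates on a small set using directions alone. It keeps the best point $x$ found so far and a momentum $q\in T_x\mathcal M$.

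**Algorithm 1: $\mathrm{Local}(\mathcal Y,x,\rho,N)$.** Set $\tau=1/N$, $h=\rho\sqrt\tau$, $r=5\tau h$, $\eta=L\rho\tau^3$ and $q=0$. Repeat the following steps $13N$ times, and return $x$.

1. Let $y=\mathrm{VI}\big(\mathcal Y\cap B(x,\tau\rho),\ w\mapsto-\operatorname{Log}_wx-\tau\Gamma_x^wq\big)$ and $p=\tau^{-1}\operatorname{Log}_xy$.
2. Let $g=\mathrm{Dir}(y,\eta)$ and $x'=\mathrm{VI}(\mathcal Y,V)$, where
$$V(w)=\Gamma_y^wg-\sigma(w)\operatorname{Log}_wy,\qquad\sigma(w)=(\operatorname{dist}(w,y)-r)_+/r^2.$$
3. Let $g'=\mathrm{Dir}(x',\eta)$. Let $v$ be the unit vector in the direction of $\Gamma_{x'}^x(g'-V(x'))$, or any unit vector if this is zero.
4. Let $q'=p-\lambda v$, where $\lambda=h^2/\max\{h,-\langle v,p\rangle\}$.
5. If $\mathcal Q_f(x,x')=1$, replace $(x,q)$ by $\big(x',\Gamma_x^{x'}(q'-2\operatorname{Log}_xx')\big)$. Otherwise replace $q$ by $q'$.

In Euclidean space, Step 1 is a projected extrapolation and Step 2 is a normalized gradient step of length at most $2r$. Step 3 re-evaluates the direction at the trial point, in the spirit of Monteiro and Svaiter [18]. The damping in Step 4 takes the place of a line search. The stretched probes of [14] serve a similar purpose.

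**Proposition 3.2.** Suppose Assumptions 2.1–2.3 hold, $\mathcal Y$ is $\rho$-small, $x\in\mathcal Y$, and $N\ge300$ is an integer. Put $\Delta=f-\min_{\mathcal Y}f$. The output $\hat x$ of Algorithm 1 satisfies $f(\hat x)\le f(x)$ and
$$\Delta(\hat x)\le\tfrac12\Delta(x)+1200L\rho^2/N^2.$$

We apply this routine on a sequence of balls. Reductions to balls were used for first-order methods in [4, 15, 16].

**Algorithm 2: RDAM.** Let $x$ be the output of Algorithm 3 below with $T=\lceil4\min\{A,\zeta\}\rceil$. For $j=0,1,\dots$, as long as $\epsilon_j:=2^{-j}LD^2/\zeta$ exceeds $\epsilon$, run the following phase.

1. Let $D_j=\min\{D,\sqrt{2\epsilon_j/\alpha}\}$, with $D_j=D$ if $\alpha=0$. Set
$$\zeta_j=1+\sqrt KD_j,\qquad\rho_j=D_j/\zeta_j,\qquad N_j=300+\Big\lceil140\sqrt{LD_j^2/(\zeta_j\epsilon_j)}\Big\rceil.$$
2. Repeat $\lceil6\zeta_j\rceil$ times: $x\leftarrow\mathrm{Local}(\mathcal X\cap B(x,\rho_j/2),x,\rho_j,N_j)$, using $\bar G=G+2LD_j$.

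Return $\hat x=x$.

**Theorem 3.3.** Suppose Assumptions 2.1–2.3 hold and $0<\epsilon\le LD^2$. RDAM with $\alpha=0$ returns $\hat x\in\mathcal X$ with $f(\hat x)-f^*\le\epsilon$. The number of comparisons is
$$O\big(d\Lambda\min\{A,\sqrt{\zeta A}\}\big).$$

**Theorem 3.4.** Suppose in addition that $f$ is $\alpha$-strongly convex on $\mathcal X$ and $G=0$. RDAM with this $\alpha$ returns an $\epsilon$-optimal point. The number of comparisons is
$$O\Big(d\log(2\zeta\kappa)\Big[\zeta+\sqrt{\zeta\kappa}+\sqrt\kappa\,\log\big(2+\alpha D^2/\epsilon\big)\Big]\Big).$$

**Remark 3.5.** The projected methods of [24] assume a lower curvature bound and a nonexpansive projection. Hadamard manifolds are the standard setting for these hypotheses, and there Assumptions 2.1 and 2.3 add nothing. The convex bound in [24] is stated with a known initial distance $R$, as $O(d\zeta LR^2/\epsilon)$. On a Hadamard manifold we may replace $\mathcal X$ by $\mathcal X\cap B(x_0,R)$, which gives $A\le4LR^2/\epsilon$.

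On other manifolds we use the diameter and an upper curvature bound, and we need no assumption on projections. The proofs in [24] also use that $x^*$ minimizes $f$ on all of $\mathcal M$ (Lemmas B.5 and B.6 there). In that case $G=0$ and $\Lambda=\log(2+A)$.

## 4. Riemannian Dueling Frank–Wolfe Method with Accurate Directions

The RDFW method of [24] averages a growing batch of random signs. We instead insert Lemma 3.1 into the Riemannian Frank–Wolfe method of Weber and Sra [29].

**Algorithm 3: RDFW+.** Start at $x_0\in\mathcal X$, and set $\eta=LD/T$ and $\bar G=G+LD$. For $k=0,\dots,T-1$, compute
$$g_k=\mathrm{Dir}(x_k,\eta),\qquad z_k\in\arg\min_{z\in\mathcal X}\langle g_k,\operatorname{Log}_{x_k}z\rangle,\qquad x_{k+1}=\operatorname{Exp}_{x_k}\big(\tfrac2{k+2}\operatorname{Log}_{x_k}z_k\big).$$
Return $x_T$.

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, $f(x_T)-f^*\le4LD^2/T$. For $A\ge1$, accuracy $\epsilon$ is reached with $\lceil4A\rceil$ linear minimizations and $O(d\Lambda A)$ comparisons.

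## 5. Lower Bound

Two function values determine a comparison, so it suffices to consider algorithms that see exact values. An algorithm has a worst-case query budget. Its queries and output are Borel functions of an independent random seed and the previous answers, and they may lie anywhere in $\mathcal M$.

The idea is that descending a distance $R$ in the hyperbolic half-space requires locating a Euclidean point to precision $e^{-\Omega(R)}$. For a nonnegative $C^2$ function $g$ on $\mathbb R^n$, define
$$\mathcal Lg=\nabla^2g-\frac{\nabla g\nabla g^\top}{4g},$$
where the fraction is zero at zeros of $g$.

**Definition 5.1.** For $0<\mu\le1$, the class $\mathcal G(n,\mu)$ consists of the nonnegative $C^2$ functions $g$ on $\mathbb R^n$ that satisfy $\mu I\preceq\mathcal Lg$ and $\nabla^2g\preceq I$, and that vanish at some $\xi$ with $|\xi|\le2$.

**Lemma 5.2.** Let $g\in\mathcal G(n,\mu)$ and $R>2$. On $\mathbb H^{n+1}=\{(x,t):t>0\}$ with metric $(|dx|^2+dt^2)/t^2$, define
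$$f(x,t)=\frac\mu2\varphi(\log t)+\log\Big(1+\frac{g(x)}{t^2}\Big),\qquad\varphi(s)=\sqrt{R^2+(s+R)^2}-R.$$
Then $f$ is geodesically convex and $5$-smooth. It is $\mu/(64R)$-strongly convex on $B((0,1),2R)$, and it attains its global minimum $0$ in the interior of this ball. If $f(x,t)\le\mu R/20$, then $g(x)\le\mu e^{-R/2}$.

**Proposition 5.3.** There are universal constants $c_*\in(0,1)$ and $C_*$ with the following property. Let $C_*n^{-2}\le\mu\le c_*$ and $0<\delta\le c_*$. Suppose that for every $g\in\mathcal G(n,\mu)$ an algorithm returns a point with $g(x)\le\delta\mu$ with probability at least $1/2$. Then its number of evaluations is
$$\Omega\Big(\frac n{\sqrt\mu}\cdot\frac{\log(1/\delta)}{\log(1/\mu)}\Big).$$

Dorn et al. [8] obtain the factor $n/\sqrt\mu$ from Wishart quadratics. Separately, they obtain $n\log(1/\delta)$ from nested hidden perturbations. We use both ideas. The additional work is to nest ill-conditioned quadratics while keeping $\mathcal Lg\succeq\mu I$, so that the costs multiply and the function lifts to hyperbolic space.

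**Theorem 5.4.** There is a universal constant $C$ with the following property. Let $K\ge0$ and $D,L,\epsilon>0$, and suppose $d\ge C$ and $C\le A\le d^2\zeta$. There is a $d$-dimensional Hadamard manifold of constant curvature in $[-K,0]$, with a ball $\mathcal X$ of diameter $D$, on which every randomized algorithm that solves (1) to accuracy $\epsilon$ with probability at least $1/2$, for all $f$ satisfying Assumption 2.2, needs
$$\Omega\Big(\frac{d\min\{A,\sqrt{\zeta A}\}}{\log(2+A/\zeta)}\Big)$$
function values or comparisons. This remains true if $f$ is promised to be geodesically convex on $\mathcal M$, to be $(\epsilon/D^2)$-strongly convex on $\mathcal X$, and to have its minimizer in the interior of $\mathcal X$. If $\zeta\ge C$ and $A\ge C\zeta$, the curvature is exactly $-K$.

**Remark 5.5.** Taking $\zeta\ge A$ shows that Theorem 4.1 is optimal up to its logarithm among curvature-independent guarantees. Taking $\epsilon=\alpha D^2$ shows that the term $d\sqrt{\zeta\kappa}$ in Theorem 3.4 is necessary, up to logarithms, for $C\zeta\le\kappa\le d^2\zeta$.

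## 6. Conclusion

For $d\ge C$ and $C\le A\le d^2\zeta$, the comparison complexity of smooth geodesically convex optimization is $\tilde\Theta(d\min\{A,\sqrt{\zeta A}\})$. Randomization and exact function values can save only logarithmic factors. We leave open the exact logarithms, the range $A>d^2\zeta$, and an efficient implementation of the subproblems in Algorithm 1. The nonconvex bound of [24] is not addressed here.

## Appendix A. Some Useful Lemmas

Auxiliary notation is local to each proof.

**Lemma A.1.** Suppose Assumptions 2.1 and 2.3 hold, and $K\rho^2\le1$.

(i) For $x\in\mathcal X$, the set $\mathcal X\cap B(x,\rho/2)$ is $\rho$-small. If $\mathcal Y$ is $\rho$-small and $x\in\mathcal Y$, then so is $\mathcal Y\cap B(x,s)$ for every $s\ge0$.

(ii) Let $x,y,b$ belong to a $\rho$-small set, and let $u=\operatorname{Log}_xy$. There is a self-adjoint operator $H$ with
$$\Gamma_y^x\operatorname{Log}_yb=\operatorname{Log}_xb-Hu,\qquad\|H-I\|\le\tfrac K2\max\{\operatorname{dist}(x,b),\operatorname{dist}(y,b)\}^2\le\tfrac12.$$
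Moreover, $\operatorname{dist}^2(y,b)\le\operatorname{dist}^2(x,b)-2\langle\operatorname{Log}_xb,u\rangle+2\|u\|^2$.

*Proof.* Let $\phi_b=\frac12\operatorname{dist}^2(\cdot,b)$. Suppose $w,b\in\mathcal X$ and $t=\sqrt K\operatorname{dist}(w,b)\le1$. Their minimizing geodesic is unique and too short to contain conjugate points, so $w$ is not a cut point of $b$ [3]. Hence $\phi_b$ is smooth near $w$, with gradient $-\operatorname{Log}_wb$. By Hessian comparison [22], the eigenvalues of its Hessian lie in
$$[t\cot t,\ t\coth t]\subseteq[1-t^2/2,\ 1+t^2/2].$$

A geodesic between two points of $\mathcal X\cap B(x,\rho/2)$ stays within distance $\rho$ of $x$. Thus $\phi_x$ is convex along it, and it stays in the smaller ball. On a $\rho$-small set $\mathcal Y$, every $\phi_b$ with $b\in\mathcal Y$ is strongly convex. This proves (i).

For (ii), let $H$ be the average of the transported Hessians of $\phi_b$ along the geodesic from $x$ to $y$. By convexity, the distance to $b$ is largest at an endpoint. The last inequality follows from Taylor's theorem. ∎

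The next fact is known on Hadamard manifolds [20]. We include a proof for our setting.

**Lemma A.2.** The point $\mathrm{VI}(\mathcal Y,V)$ of Definition 2.4 exists.

*Proof.* Otherwise, finitely many relatively open sets $\{y:\langle V(y),\operatorname{Log}_yb_i\rangle<0\}$ cover $\mathcal Y$. Let $(\beta_i)$ be a subordinate partition of unity.

For a probability vector $w$, the function $\sum_iw_i\phi_{b_i}$ has a unique minimizer $y(w)$ on $\mathcal Y$, which is continuous in $w$. Put $e=\sum_iw_i\operatorname{Log}_{y(w)}b_i$. Optimality gives $\langle e,\operatorname{Log}_{y(w)}b_i\rangle\le0$ for each $i$. Averaging with weights $w_i$ gives $e=0$.

By Brouwer's theorem, $w=\beta(y(w))$ for some $w$. At $y=y(w)$ we then have $0=\sum_i\beta_i(y)\langle V(y),\operatorname{Log}_yb_i\rangle<0$, a contradiction. ∎

## Appendix B. Proofs of Lemma 3.1 and Proposition 3.2

### B.1 Proof of Lemma 3.1

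Put $w=\operatorname{grad}f(x)$, $\delta=\eta/(8\sqrt d)$ and $\nu=2\delta/L$. We may assume $\bar G\ge\eta$. For a unit vector $u$, let $s(u)=\mathcal Q_f(\operatorname{Exp}_x(\nu u),\operatorname{Exp}_x(-\nu u))$. Smoothness gives
$$s(u)\langle w,u\rangle\ge-\delta.\tag{2}$$

Start with an orthonormal basis of $T_x\mathcal M$. In round $i=1,2,\dots$, pair the remaining vectors, leaving at most one unpaired. Merge each pair $e,e'$ as follows.

Consider $u_\theta=e\cos\theta+e'\sin\theta$ for $\theta\in[0,\pi]$. Label the endpoints $s(e)$ and $-s(e)$, so that both labels satisfy (2). Bisect, keeping opposite labels at the endpoints, until the interval has length at most $\beta_i=2^{-i}\eta/(4\bar G)$. If $P$ is the projection onto the plane of the pair, the endpoint $u$ labeled $1$ satisfies
$$|\langle w,u\rangle|\le\delta+\beta_i\|Pw\|.$$
Discard $u$, and keep a unit vector perpendicular to it in this plane.

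When one vector $g$ remains, it forms an orthonormal basis with the discarded vectors. The planes used in any one round are mutually orthogonal. Therefore the component of $w$ orthogonal to $g$ has norm at most $\delta\sqrt d+\sum_i\beta_i\|w\|\le3\eta/8$.

One more comparison orients $g$ so that $\langle w,g\rangle\ge-\delta$. With $a=\langle w,g\rangle_+$ we have $\|w-ag\|\le\eta/2$, and hence $|\|w\|-a|\le\eta/2$. This gives the accuracy. Round $i$ has at most $2^{1-i}d$ merges, each costing $O(i+\log(2+\bar G/\eta))$ comparisons. Summing over $i$ gives the count. ∎

### B.2 Proof of Proposition 3.2

Step 5 ensures that $f(x)$ never increases. If $\Delta(x')\le\eta\rho$ in some iteration, the conclusion follows. Assume this never happens.

Let $o$ minimize $f$ on $\mathcal Y$. In a given iteration, write
$$z=\operatorname{Log}_xo,\qquad u=\operatorname{Log}_xx',\qquad a=\langle v,p\rangle,\qquad m=-\langle v,z\rangle.$$
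We show that each iteration either contracts the objective gap or decreases a potential.

**The trial point.** Let $s=\operatorname{dist}(x',y)$ and $\sigma=\sigma(x')$. The inequality defining $x'$, tested at $y$, gives $\sigma s^2\le s$. Hence $s\le2r$ and $\|u\|\le\tau\rho+2r\le2\tau\rho$. Lemma A.1(ii), applied to $(x,x',y)$, gives
$$u=\tau p-\Gamma_{x'}^x\operatorname{Log}_{x'}y+e_1,\qquad\|e_1\|\le\tau^3\rho\le\tau h.\tag{3}$$

Put $\gamma=\|\operatorname{grad}f(x')\|$, $W=\gamma(g'-V(x'))$ and $\omega=\|W\|$, so that $\Gamma_{x'}^xW=\omega v$. Convexity, Lemma 3.1 and the inequality defining $x'$ give
$$f(b)\ge f(x')+\langle W,\operatorname{Log}_{x'}b\rangle-\eta\rho\qquad(b\in\mathcal Y).\tag{4}$$

Also $W=\gamma\sigma\operatorname{Log}_{x'}y+e$, where $e=\gamma(g'-\Gamma_y^{x'}g)$. The gradients at $y$ and $x'$ differ by at most $Ls$ after transport, and so do their norms. Thus $\|e\|\le2Ls+2\eta\le5Lr$. Since $\sigma=0$ unless $s>r$,
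$$\langle W,\operatorname{Log}_{x'}y\rangle\ge r\gamma\sigma s-10Lr^2\ge r\omega-15Lr^2.\tag{5}$$

Take $b=x$ in (4), and use (3), (5) and $r=5\tau h$:
$$\Delta(x')-\Delta(x)\le\omega\langle v,u\rangle+\eta\rho\le\tau\omega(a-4h)+15Lr^2+\eta\rho.\tag{6}$$
Take $b=o$ in (4), and use Lemma A.1(ii) with $\frac32\|u\|\le3\tau\rho\le h$:
$$\Delta(x')\le\omega(m+h)+\eta\rho.\tag{7}$$
Our assumption on $\Delta(x')$ now implies $m>-h$.

**Descent iterations.** Put $M=\max\{h,-a\}$. Call the iteration a *descent iteration* if $a+m<2M$. In that case $a+m/3\le3h$. Indeed, if $M=h$, this follows from $m>-h$. If $M=-a$, then $m<-3a$.

Adding $\tau/3$ times (7) to (6) therefore gives
$$(1+\tau/3)\Delta(x')\le\Delta(x)+377L\rho^2\tau^3.$$
Let $E=1200L\rho^2\tau^2$. Each descent iteration divides $(\Delta(x)-E)_+$ by at least $1+\tau/3$. Since $(1+\tau/3)^{3N}\ge2$, it remains to show that there are at least $3N$ descent iterations.

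**Counting them.** We use the potential
$$\Phi(x,q)=\|q-\operatorname{Log}_xo\|^2+\operatorname{dist}^2(x,o).$$
Potentials of this form appear in [1, 13, 16]. Initially $\Phi\le2\rho^2=2Nh^2$.

*Step 1.* The point $b=\operatorname{Exp}_x(\tau z)$ is feasible for the subproblem. By Lemma A.1(ii), $\Gamma_y^x\operatorname{Log}_yb=\tau(z-p+e_0)$ with $\|e_0\|\le2\tau^2\rho$. The inequality defining $y$ gives $\langle p-q,z-p+e_0\rangle\ge0$. Hence
$$\Phi(x,p)-\Phi(x,q)\le-\|p-q\|^2+2\|p-q\|\|e_0\|\le\|e_0\|^2\le\tau h^2.$$

*Step 4.* We have $\Phi(x,q')-\Phi(x,p)=\lambda^2-2\lambda(a+m)$, with $\lambda\le h$ and $\lambda M=h^2$. Since $a+m\ge-2M$, this change is always at most $5h^2$. Outside descent iterations it is at most $-3h^2$.

*Step 5.* Suppose $x'$ is accepted. Take $H$ from Lemma A.1(ii) for $(x,x',o)$, and put $S=2I-H$, so that $0\preceq S\preceq\frac32I$. The new potential is
$$\|q'-2u\|^2-2\langle q'-2u,z-Hu\rangle+2\operatorname{dist}^2(x',o)\le\Phi(x,q')-2\langle q',Su\rangle+4\langle u,Su\rangle.$$
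By (3), $e_2=u-\tau q'$ has norm at most $12\tau h$. Since $\tau\le1/4$, the increase is at most
$$\frac{2\langle e_2,Su\rangle-\langle u,Su\rangle}\tau\le\frac{\langle e_2,Se_2\rangle}\tau\le216\tau h^2.$$

Steps 1 and 5 together add at most $217\tau h^2\le h^2$. If there are $N'$ descent iterations, nonnegativity of $\Phi$ gives
$$0\le2N+6N'-2(13N-N').$$
Thus $N'\ge3N$. ∎

## Appendix C. Proofs of Theorems 3.3 and 3.4

If $A\le\zeta$, no phase is run, and both statements follow from Theorem 4.1. Otherwise that theorem gives $f(x)-f^*\le\epsilon_0$ before the first phase.

**Correctness.** Suppose phase $j$ starts with gap at most $\epsilon_j$. The gap never increases, so $\operatorname{dist}(x,x^*)\le D_j$ throughout the phase. When $\alpha>0$, this uses strong convexity and the optimality condition at $x^*$.

The set $\mathcal Y=\mathcal X\cap B(x,\rho_j/2)$ is $\rho_j$-small. It lies within distance $2D_j$ of $x^*$, so the bound $\bar G$ is valid. It also contains the point at fraction $1/(2\zeta_j)$ of the geodesic from $x$ to $x^*$. By convexity,
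$$f(x)-\min_{\mathcal Y}f\ge\frac{f(x)-f^*}{2\zeta_j}.$$
Proposition 3.2 shows that one call to Local produces a point $x^+$ with
$$f(x^+)-f^*\le\Big(1-\frac1{4\zeta_j}\Big)(f(x)-f^*)+\frac{1200LD_j^2}{\zeta_j^2N_j^2}.$$
After the phase, the gap is at most $e^{-3/2}\epsilon_j+4800LD_j^2/(\zeta_jN_j^2)\le\epsilon_j/2$.

**Cost.** Phase $j$ has $O\big(\zeta_j+\sqrt{\zeta_jLD_j^2/\epsilon_j}\big)$ iterations. Each makes one comparison and two calls to Dir, with
$$\bar G/\eta=\big(2+G/(LD_j)\big)\zeta_jN_j^3.$$
The initial run of Algorithm 3 adds $O(\zeta)$ calls to Dir, with $\bar G/\eta=O(\zeta(1+G/(LD)))$.

For $\alpha=0$, phase $j$ has $O(2^{j/2}\zeta)$ iterations, and $2^j<A/\zeta$. The total is $O(\sqrt{\zeta A})$ iterations, each costing $O(d\Lambda)$ comparisons. This proves Theorem 3.3.

For $\alpha>0$ and $G=0$, we always have $LD_j^2/\epsilon_j\le2\kappa$. Each iteration therefore costs $O(d\log(2\zeta\kappa))$ comparisons. The phases with $D_j=D$ satisfy $2^j\zeta\le2\kappa$ and contribute $O(\sqrt{\zeta\kappa})$ iterations.

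There are $O(\log(2+\alpha D^2/\epsilon))$ other phases. Each has $O\big(\sqrt\kappa+\sqrt KD_j+(\kappa\sqrt KD_j)^{1/2}\big)$ iterations, and $D_j\le D$ decreases geometrically across them. Summing proves Theorem 3.4. ∎

## Appendix D. Proof of Theorem 4.1

This is the standard inexact Frank–Wolfe argument [11]. Lemma 3.1, the choice of $z_k$ and convexity give
$$\langle\operatorname{grad}f(x_k),\operatorname{Log}_{x_k}z_k\rangle\le\langle\operatorname{grad}f(x_k),\operatorname{Log}_{x_k}x^*\rangle+2\eta D\le-E_k,$$
where $E_k=f(x_k)-f^*-2\eta D$. With $s_k=2/(k+2)$, smoothness gives $E_{k+1}\le(1-s_k)E_k+s_k^2LD^2/2$.

Since $s_0=1$, induction yields $E_T\le2LD^2/(T+2)$ for $T\ge1$. Substituting $\eta=LD/T$ gives the error bound. The comparison count follows from Lemma 3.1. ∎

## Appendix E. Proof of Lemma 5.2

We work in the upper half-space model [23], with the orthonormal frame $e_i=t\partial_{x_i}$, $e_0=t\partial_t$. The connection is given by $\nabla_{e_i}e_j=\delta_{ij}e_0$, $\nabla_{e_i}e_0=-e_i$ and $\nabla_{e_0}e_i=\nabla_{e_0}e_0=0$. Evaluate all forms on the vector $\sum_iv_ie_i+se_0$. Then $d(\log t)=s$ and $\operatorname{Hess}\log t=-|v|^2$.

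Put $U=g/t^2$, $a=\langle\nabla g,v\rangle/t$ and $b=dU=a-2Us$. Direct calculation gives
$$\operatorname{Hess}U=v^\top\nabla^2g\,v+2U|v|^2-2as+4Us^2.$$
Since $g\ge0$ and $\nabla^2g\preceq I$, we have $|\nabla g|^2\le2g$, and so $a^2\le2U|v|^2$. Where $U>0$,
$$\begin{aligned}(1+U)\operatorname{Hess}\log(1+U)&=v^\top\nabla^2g\,v+2U|v|^2+\frac{b^2}{U(1+U)}-\frac{ab}U\\&\ge v^\top\nabla^2g\,v+2U|v|^2-\frac{a^2(1+U)}{4U}\\&\ge v^\top\mathcal Lg\,v+\tfrac32U|v|^2\ \ge\ \mu(1+U)|v|^2.\end{aligned}$$
The resulting bound extends to $x=\xi$ by continuity. In the other direction, $\operatorname{Hess}U\le(1+4U)(|v|^2+s^2)$, so $\operatorname{Hess}\log(1+U)\le4(|v|^2+s^2)$.

Next, $\operatorname{Hess}\varphi(\log t)=\varphi''s^2-\varphi'|v|^2$, with $|\varphi'|\le1$ and $0<\varphi''\le1/R$. Hence
$$\tfrac\mu2(|v|^2+\varphi''s^2)\le\operatorname{Hess}f\le5(|v|^2+s^2).$$
On $B((0,1),2R)$ we have $|\log t|\le2R$, so $\varphi''\ge1/(32R)$. The function $f$ is nonnegative and vanishes at $(\xi,e^{-R})$. This point is within distance $R+2<2R$ of $(0,1)$.

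Finally, suppose $f\le\mu R/20$. Then $\varphi(\log t)\le R/10$, which gives $\log t\le-R/2$. Therefore
$$g(x)\le t^2(e^{\mu R/20}-1)\le e^{-R}\mu e^{R/20}\le\mu e^{-R/2}.\qquad∎$$

## Appendix F. Proof of Proposition 5.3

### F.1 One hidden quadratic

We need a distributional form of the quadratic lower bound of Dorn et al. [8], with a nearly known minimum value. Conditioning a Wishart matrix on an affine slice and using a trace identity there is their approach. Wishart instances were used earlier in [2]. We give a proof of the form we need.

**Lemma F.1.** There are universal constants $C_0\ge1$ and $c_0,r_0,p_0\in(0,1)$ with the following property. Let $C_0n^{-2}\le\mu\le c_0$, and put $\lambda=r_0\sqrt\mu/4$ and $N_0=\lfloor c_0n/\sqrt\mu\rfloor$. There is a random quadratic
$$q(x)=(x-z)^\top H(x-z)+\omega,\qquad\mu I\preceq H\preceq I,\quad|z|\le1,\quad0\le\omega\le\lambda^2/2,$$
such that, for any deterministic algorithm making at most $N_0$ evaluations, all returned values exceed $16\lambda^2$ with probability at least $p_0$.

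*Proof.* Let $a$ be an integer with $a_0\le a\le n/a_0$, where $a_0$ is a large constant. Put $m=n+a+1$ and $\sigma=n/a^{3/2}$. Let $W$ be a sum of $m$ independent standard Gaussian outer products in $\mathbb R^n$, and let $b\sim\mathcal N(0,I)$ be independent of $W$. The density of $W$ is proportional to
$$\pi(W)=\det(W)^{a/2}e^{-\operatorname{tr}W/2}\,\mathbf 1_{W\succ0}.$$
We use three standard facts.

- $\mathbb P(\|W\|^{1/2}\ge\sqrt m+\sqrt n+t)\le e^{-t^2/2}$ for $t\ge0$ [7].
- $\mathbb P\big(\|W^{-1}\|\ge t^2e^2m/(a+2)^2\big)\le t^{-(a+2)}$ for $t\ge1$ [9, Proposition 10.4].
- For a fixed unit vector $v$, $1/(v^\top W^{-1}v)\sim\chi^2_{m-n+1}$ [19, Theorem 3.2.12].

Thus $\|W\|$ is $O(n)$ in $L^4$, $\|W^{-1}\|$ is $O(n/a^2)$ in $L^8$, and $b^\top W^{-1}b$ is distributed as $\chi^2_n/\chi^2_{a+2}$. Since $|W^{-1}b|^2\le\|W^{-1}\|\,b^\top W^{-1}b$, the vector $Z=W^{-1}b/\sigma$ satisfies $\mathbb E|Z|^8\le C$.

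**Estimating $Z$ is hard.** Consider an algorithm that knows $b$, makes $N\le c_1n^2/a$ adaptive linear measurements of $W$, and outputs $\hat Z$. Put $e_4=(\mathbb E|\hat Z-Z|^4)^{1/4}$. We claim that $e_4\ge c_2$, for suitable universal $c_1,c_2\in(0,1)$.

Let $s=C_1a$, where $C_1$ is a large integer. Run the algorithm with the same $W$ on $s$ independent Gaussian vectors, the columns of a matrix $B$. Collect the outputs, multiplied by $\sigma$, in a matrix $X$, and then measure $WX$. This uses at most $s(N+n)\le n^2/4$ measurements, provided $c_1$ and $1/a_0$ are at most $1/(8C_1)$.

Given $B$ and the answers, $W$ has density proportional to $\pi$ on the affine space of consistent symmetric matrices. To see this, orthogonalize each measurement against the previous ones and apply Fubini's theorem inductively. This space has dimension $\ell\ge n^2/4$.

Let $\bar W$ be the conditional mean. The function $\pi$ is $C^1$ and decays exponentially, so the divergence of $(W-\bar W)\pi$ integrates to zero over the affine space. Since $\nabla\log\pi=\frac a2W^{-1}-\frac12I$, the conditional mean of $\operatorname{tr}((\bar W-W)W^{-1})$ is $2\ell/a$. Hence
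$$\mathbb E\operatorname{tr}\big((\bar W-W)W^{-1}\big)\ge n^2/(2a).\tag{8}$$

Put $W'=W+BB^\top$. We have $(\bar W-W)X=0$ and $W^{-1}=W'^{-1}+W^{-1}BB^\top W'^{-1}$. Therefore
$$\operatorname{tr}\big((\bar W-W)W^{-1}\big)\le\|\bar W\|\operatorname{tr}W'^{-1}+\|\bar W-W\|\,\|W^{-1}B-X\|_F\,\|W'^{-1}B\|_F.$$
By Jensen's inequality, $\|\bar W\|$ is $O(n)$ in $L^4$. By the third fact applied to $W'$, $\operatorname{tr}W'^{-1}$ is $O(n/s)$ in $L^2$. Exchangeability of the $m+s$ Gaussian vectors forming $W'$ gives
$$\mathbb E\|W'^{-1}B\|_F^2=\frac s{m+s}\,\mathbb E\operatorname{tr}W'^{-1}=\frac s{m+s}\cdot\frac n{a+s}\le1.$$
Hölder's inequality and (8) now give $n^2/(2a)\le Cn^2/s+Cn\sqrt s\,e_4$, with $C$ independent of $C_1$. Taking $C_1\ge4C$ proves the claim.

Let $F$ be the event $|\hat Z-Z|>c_2/2$. Apply the claim to the projection of $\hat Z$ onto the centered ball of radius $M$. Splitting according to $F$ and to whether $|Z|\le M$ gives
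$$c_2\le c_2/2+C/M+2M\,\mathbb P(F)^{1/4}.$$
A large constant $M$ yields $\mathbb P(F)\ge2p_0$ for a universal $p_0>0$.

**Normalization.** Choose $C_2\ge1$ so that $\|W\|\le C_2n$, $\|W^{-1}\|\le C_2n/a^2$ and $|Z|\le C_2$ hold together with probability at least $1-p_0/2$. Set
$$a=\lceil C_2n\sqrt\mu\rceil,\quad H=\frac W{C_2n},\quad z=\frac Z{C_2},\quad r_0=\frac{c_2}{2C_2},\quad\theta=\frac{a^2}{C_2^3n^2},\quad\omega=\theta+\frac{\lambda^2}4-z^\top Hz.$$
For large $C_0$ and small $c_0$, this $a$ is admissible and $N_0\le c_1n^2/a$. We have $\theta\le4\mu$, and $z^\top Hz/\theta=(a/n)b^\top W^{-1}b$ tends to $1$ in probability as $a\to\infty$, uniformly in $n\ge a$. For large $a_0$, therefore, $0\le\omega\le\lambda^2/2$ with probability at least $1-p_0/2$.

Since $q(x)=x^\top Hx-2x^\top Hz+\theta+\lambda^2/4$ and $Hz$ is a known multiple of $b$, an evaluation of $q$ is one linear measurement of $W$. Let $\hat Z$ be $C_2$ times the queried point with the smallest value. On the two events above, a value at most $16\lambda^2=r_0^2\mu$ forces $|\hat Z-Z|\le c_2/2$. Both events and $F$ hold together with probability at least $p_0$. Conditioning on the two events gives the required distribution. ∎

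### F.2 Building blocks

We use three properties of $\mathcal L$ on nonnegative $C^2$ functions.

- $\mathcal L(g_1+g_2)\succeq\mathcal Lg_1+\mathcal Lg_2$, by the Cauchy–Schwarz inequality.
- The rescaling $g\mapsto\varrho^2g((\cdot-z)/\varrho)$ preserves $\nabla^2g$ and $\mathcal Lg$ at corresponding points.
- If $\|\nabla^2g\|\le M$ on $\mathbb R^n$, then $|\nabla g|^2\le2Mg$ by the descent lemma [21]. Hence $\mathcal Lg\succeq-2MI$.

Let $k(u)=(u-1)_+^2/u$, with $k(0)=0$. This function is convex, $k'\ge k/u$, and $u/4\le k(u)\le u$ for $u\ge2$.

**Lemma F.2.** Let $q=(x-z)^\top H(x-z)+\omega$ with $H\succ0$ and $\omega\ge0$. For $\ell>0$ and $p\in\{3/2,2\}$, the function $T=\ell^2k(\sqrt q/\ell)^p$ is $C^2$, and
$$0\preceq\nabla^2T\preceq CH,\qquad\mathcal LT\succeq\tfrac3{16}(T/q)H,$$
where $T/q$ is read as zero if $q=0$.

*Proof.* Put $u=\sqrt q/\ell$ and $\psi=k^p$. The function $\psi$ is $C^2$ and vanishes on $[0,1]$, so it suffices to consider $u>1$. There $\nabla^2u\succeq0$ and $\ell^2(u\nabla^2u+\nabla u\nabla u^\top)=H$. The functions $\psi'/u$ and $\psi''$ are nonnegative and bounded, which gives the Hessian bounds. The bound on $\mathcal LT$ follows from $\psi'/u\ge\psi/u^2$ and
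$$\psi''-\frac{\psi'^2}{4\psi}\ge\Big(\frac{3p^2}4-p\Big)k^{p-2}k'^2\ge\frac{3\psi}{16u^2}.\qquad∎$$

Now take $q$ from Lemma F.1, and put $u=\sqrt q/\lambda$. Fix a cutoff $\chi:\mathbb R\to[0,1]$ that is the square of a smooth function, equals $1$ on $(-\infty,1]$, and vanishes on $[2,\infty)$. We will choose a small universal $\beta$, and then a much smaller universal $\beta'$. Put $\varrho=(\beta'\lambda^2)^2$. Then
$$\{|x-z|\le8\varrho\}\subseteq\{u\le1\}\subseteq\{u\le4\}\subseteq\{|x-z|\le1\}\subseteq\{|x|\le2\}.\tag{9}$$
Define
$$U=\beta\chi(|x|/4)\,\lambda^2k(u)^2,\qquad P^\circ=\varrho^2k\Big(\frac{|x-z|}{2\varrho}\Big)^{3/2},\qquad P=\chi(u/2)P^\circ.$$
The block $U$ carries the hard quadratic. The block $P$ restores strong convexity near $z$, where $U$ flattens. The following estimates hold with constants independent of $\beta$ and $\beta'$.

**(a)** $\|\nabla^2U\|\le C\beta$. We have $\mathcal LU\succeq-C\beta I$ on the shell $4<|x|<8$, and $\mathcal LU\succeq0$ elsewhere. Where $|x|\le4$ and $u\ge2$, we have $\mathcal LU\succeq c\beta H$.

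**(b)** $\|\nabla^2P\|\le C$. We have $\mathcal LP\succeq-C\beta'H$ on the shell $2<u<4$, and $\mathcal LP\succeq0$ elsewhere. Where $u\le2$ and $|x-z|\ge4\varrho$, we have $\mathcal LP\succeq c\sqrt{\varrho/|x-z|}\,I$.

For (a), the function $\lambda^2k(u)^2$ and its first two derivatives are bounded on $|x|\le8$. This gives the Hessian bound and the shell bound. The rest of (a), and all of (b) off its shell, follow from Lemma F.2.

On the shell $2<u<4$, write $\tilde\chi=\chi(u/2)$. There $\nabla u\nabla u^\top\preceq H/\lambda^2$ and $0\preceq\nabla^2u\preceq H/\lambda^2$. Using $\chi'^2\le C\chi$ and (9), we get
$$\mathcal L\tilde\chi\succeq-\frac{CH}{\lambda^2},\qquad\langle\nabla\tilde\chi,v\rangle^2\le\frac{C\tilde\chi\,v^\top Hv}{\lambda^2},\qquad|\nabla P^\circ|\le\frac{CP^\circ}{|x-z|},\qquad P^\circ\le\beta'\lambda^2.$$
The product rule reads
$$v^\top\mathcal LP\,v=\tilde\chi\,v^\top\mathcal LP^\circ v+P^\circ v^\top\mathcal L\tilde\chi\,v+\tfrac32\langle\nabla\tilde\chi,v\rangle\langle\nabla P^\circ,v\rangle.$$
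The first term is at least $\frac3{16}\tilde\chi P^\circ|v|^2/|x-z|^2$. By Young's inequality, it absorbs the last term up to $CP^\circ v^\top Hv/\lambda^2$. Hence $\mathcal LP\succeq-C\beta'H$. Finally, $\|\nabla^2P\|\le C(1+\sqrt{P^\circ}/\lambda+P^\circ/\lambda^2)\le C$ on the shell. This proves (b).

### F.3 Nesting the blocks

Draw independent quadratics $q_1,\dots,q_J$ from Lemma F.1, with parameters $H_j,z_j$ and blocks $U_j,P_j$. Introduce coordinates
$$x^{(1)}=x,\qquad x^{(j+1)}=(x^{(j)}-z_j)/\varrho,$$
and write $u_j=\sqrt{q_j(x^{(j)})}/\lambda$. With $P_0(x)=k(|x|/2)^2$ and $U_{J+1}(x)=\beta\chi(|x|/4)|x|^2$, define
$$g(x)=P_0(x)+\sum_{j=1}^J\varrho^{2j-2}(U_j+P_j)(x^{(j)})+\varrho^{2J}U_{J+1}(x^{(J+1)}).$$
By (9), the point $\xi$ with $\xi^{(J+1)}=0$ has $|\xi|\le2$, and every term vanishes there.

For $1\le j\le J$, the term $U_j$ is nonzero only where $|x^{(j)}|\le8<|x^{(j+1)}|$. The term $P_j$ is nonzero only where $|x^{(j)}|\le2<|x^{(j+1)}|$. The end terms obey the corresponding one-sided conditions. Thus at most two terms are nonzero at any point, and by continuity $\|\nabla^2g\|\le C$.

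To bound $\mathcal Lg$, consider the layers between consecutive sets of the chain
$$\mathbb R^n\supset\{|x^{(1)}|\le4\}\supset\{u_1\le2\}\supset\{|x^{(2)}|\le4\}\supset\dots\supset\{|x^{(J+1)}|\le4\}.$$
By (9), each shell from (a) or (b) lies in a single layer.

- In the layer just outside $\{|x^{(j+1)}|\le4\}$, only $U_{j+1}$ can contribute negatively. It does so only where $|x^{(j+1)}|<8$, and there $\mathcal LP_j\succeq cI$ dominates it if $\beta$ is small. In the rest of this layer, $\mathcal LP_j\succeq c\sqrt\varrho\,I=c\beta'\lambda^2I$.
- In the layer just outside $\{u_j\le2\}$, only $P_j$ can contribute negatively. There $\mathcal Lg\succeq(c\beta-C\beta')H_j$, and we take $\beta'$ small relative to $\beta$.
- In the innermost set, $\mathcal Lg\succeq\beta I$.

Hence $\mathcal Lg\succeq c\mu I$ everywhere. After dividing $g$ by a universal constant, we have $g\in\mathcal G(n,\mu')$ with $\mu'=c_3\mu$. It suffices to prove the proposition with $\mu'$ in place of $\mu$.

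Let $S_j=\{u_j\le4\}$. These sets are nested and contain $\xi$. On the boundary of $S_J$, the term $U_J$ gives $g\ge c_4\mu'\varrho^{2J-2}$ for a universal $c_4\in(0,1)$. By convexity, the same bound holds outside $S_J$.

For $\delta\le c_4^2$, choose the largest $J$ with $c_4\varrho^{2J-2}>\delta$. Then every successful output lies in $S_J$. Moreover $\varrho^{2J}\le\sqrt\delta$, so
$$J\ge c\log(1/\delta)/\log(1/\mu).\tag{10}$$

### F.4 Counting evaluations

Suppose an algorithm succeeds with budget $N$. Repeat it a constant number of times and evaluate each output. The resulting algorithm has budget $N'=O(N+1)$ and queries a point of $S_J$ with probability greater than $1-p_0/2$.

Let $t_j$ be the index of its first query in $S_j$, with $t_j=\infty$ if there is none, and put $t_0=1$. Call level $j$ *slow* if $t_j=\infty$ or $t_j-t_{j-1}\ge N_0$.

Outside $S_j$, the term $P_j$ and all later terms vanish. There $g(x)$ is determined by $x$, the quadratics $q_1,\dots,q_{j-1}$, and the single value $q_j(x^{(j)})$.

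Condition on the seed and on $q_1,\dots,q_{j-1}$. This fixes $t_{j-1}$ and the queries up to that index. If $t_{j-1}=\infty$, level $j$ is slow. Otherwise, from that index until the first query in $S_j$, the run is simulated by a deterministic algorithm that evaluates the independent quadratic $q_j$. By Lemma F.1, level $j$ is slow with probability at least $p_0$.

The expected number of slow levels is at least $p_0J$. Hence, with probability at least $p_0/2$, there are at least $p_0J/2$ of them. This event intersects $\{t_J\le N'\}$, so $N'\ge p_0JN_0/2$. For $C_*$ large, $N_0$ is large enough to absorb the additive constant in $N'$. Together with (10), this proves the proposition. ∎

## Appendix G. Proof of Theorem 5.4

Fix a constant $R_0>2$ with $e^{-R_0/2}\le c_*$, and put
$$R=\min\{(\zeta-1)/4,\ c_*A/1600\}.$$

**Case $R\ge R_0$.** Let $n=d-1$ and $\mu=\max\{1600R/A,\ C_*n^{-2}\}$. For large $d$, we have $\mu\le c_*$. Use the functions of Lemma 5.2 on $\mathcal X=B((0,1),2R)$.

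Their accuracy parameter at tolerance $\mu R/20$ is $1600R/\mu\le A$. Their condition number on $\mathcal X$ is at most $320R/\mu\le A$. Rescale the metric so that the diameter is $D$, and rescale $f$ so that the smoothness constant is $L$. The curvature becomes $-(4R/D)^2\ge-K$, with equality when $R=(\zeta-1)/4$. The objectives are $(\epsilon/D^2)$-strongly convex on $\mathcal X$, and any $\epsilon$-optimal point $(x,t)$ satisfies $g(x)\le\mu e^{-R/2}$.

One value of $f$ is computed from one value of $g$. Proposition 5.3 therefore gives the lower bound
$$\Omega\Big(\frac{dR}{\sqrt\mu\,\log(1/\mu)}\Big).$$
Here $R=\Theta(\min\{\zeta,A\})$. Since $A\le d^2\zeta$, we also have $\mu=\Theta(\min\{1,\zeta/A\})$. Substitution gives the claim.

**Case $R<R_0$.** Since $A$ is large, this forces $\zeta=O(1)$. Take $\mathcal M=\mathbb R^d$, $\mathcal X=B(0,3)$, and $f\in\mathcal G(d,\mu)$ with
$$\mu=\max\{36/(c_*A),\ C_*d^{-2}\}=\Theta(1/A).$$
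For large $A$ and $d$, we have $\mu\le c_*$. The accuracy parameter at tolerance $c_*\mu$ and the condition number are both at most $A$. Rescale as before. Proposition 5.3 with $\delta=c_*$ gives $\Omega(d\sqrt A/\log A)$, which is the claim for bounded $\zeta$. ∎
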